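# A Parallel Approximation Scheme for b-Edge Cover with Linear Expected Work

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a work-efficient parallel approximation scheme for the minimum weight b-EDGE COVER problem, which asks for a lightest set of edges that meets every vertex $v$ at least $b(v)$ times. Khan, Pothen and Ferdous obtained a parallel 2-approximation algorithm, with depth and work bounds for random weights. Our randomized PRAM algorithm accepts any simple graph with $n$ vertices and $m$ edges, any nonnegative word-size weights, and any feasible $b$. It always returns a cover, and the expected weight of the cover is at most $1+\epsilon$ times the minimum. The expected work is $m\,\epsilon^{-O(1)}$ and the expected depth is $\epsilon^{-O(1)}\log^2 n$. A deterministic version has ratio $1+\epsilon$, depth $(\log n/\epsilon)^{O(1)}$ and, for fixed $\epsilon$, work $m^{1+o(1)}$. Both algorithms reduce b-EDGE COVER by hashing to approximate weighted MATCHING, and solve the latter with alternating trees of bounded size. The powers of $1/\epsilon$ are large, and we report no implementation.**

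***Keywords*—b-EDGE COVER; MATCHING; Approximation Schemes; Parallel Algorithms.**

## I. INTRODUCTION

We ask how much weight must be sacrificed to compute a b-EDGE COVER with low depth and nearly optimal work. Given an edge-weighted graph and a demand $b(v)$ at each vertex, the task is to select edges of least total weight so that each $v$ is an endpoint of at least $b(v)$ of them. No edge may be selected twice.

Khan, Pothen and Ferdous [20] gained concurrency by accepting a worse ratio. The GREEDY and LSE algorithms have ratio $3/2$ but little parallelism. Their MCE algorithm takes the complement of a greedy matching with capacities $\deg(v)-b(v)$, and has ratio 2 [20, Theorem 5.2]. Its depth is analyzed under the assumption that the weights are random.

Ratio $1+\epsilon$ has since been reached efficiently in two settings. Huang and Pettie [15] gave a serial algorithm for all $b$, with essentially linear time for fixed $\epsilon$. For $b\equiv1$, a reduction analyzed in [15] can be combined with the matching algorithm of Huang and Su [16]. This gives depth $(\log n/\epsilon)^{O(1)}$ and work $m(\log n/\epsilon)^{O(1)}$. For general $b$, we know of no earlier approximation scheme with polylogarithmic depth and almost linear work.

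Our main result, Theorem 6.3, is a randomized algorithm whose expected ratio is $1+\epsilon$ for every feasible $b$ and for worst-case weights. For fixed $\epsilon$, its expected work is $O(m)$ and its expected depth is $O(\log^2n)$. Neither bound depends on $b$ or on the range of the weights. Even for $b\equiv1$, this removes the logarithmic factors from the work bound above. Theorem 6.4 gives a deterministic algorithm with ratio $1+\epsilon$. For fixed $\epsilon$, it has polylogarithmic depth and work $m^{1+o(1)}$.

The difficulty is that the classical reductions to matching do not preserve approximation. The complement of an optimal cover can be far heavier than the cover, so a small relative error in the complement is of no use. Tutte's gadget has the same defect, since it creates $\deg(v)$ copies of $v$. We instead hash the edges at $v$ to only $b(v)\epsilon^{-O(1)}$ copies, called *ports*. Few edges of an optimal cover collide, and the optimum of the resulting matching problem is at most $\epsilon^{-O(1)}$ times the weight of that cover. Any approximation scheme for weighted matching can then be applied as a black box. We supply one with linear work.

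Section II fixes notation and reviews related results. Section III presents the reduction, and Section IV the parallel matching algorithms. We prove the approximation bounds in Section V and the bounds on depth and work in Section VI. Section VII lists what remains open.

## II. BACKGROUND

### A. Notation and model

The graph $G=(V,E)$ is simple and has no isolated vertices. The set of edges at $v$ is $\delta(v)$, and $b$ is *feasible* if $0\le b(v)\le|\delta(v)|$ for all $v$. Let $\beta=\max_v b(v)$, let $C^*$ be a minimum weight b-EDGE COVER, and put $\mathrm{OPT}=w(C^*)$. We write $\mathrm{mwm}(H)$ for the maximum weight of a matching in $H$. Logarithms are binary, and $0<\epsilon\le1/2$.

We use the arbitrary CRCW PRAM. Graphs are given as adjacency arrays in which the two entries of an edge point to each other. Weights are nonnegative integers that fit in a word. Word arithmetic, including $\lfloor\log x\rfloor$, has unit cost. Prefix sums and selection take linear work, with depth $O(\log n)$ and $O(\log^2 n)$ respectively. Stable counting sort of $m$ items with $j$ possible keys takes $O(m+j)$ work and $O(j+\log m)$ depth; see [18].

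### B. Earlier work

Algorithms with ratio $3/2$ are studied in [10], [19]. For polynomially bounded weights, Tutte's reduction [26] to perfect matching gives exact algorithms of polylogarithmic depth. Their work is a large polynomial with randomization [23], and quasi-polynomial without it [25]. Ghaffari, Grunau and Mitrović [12] give massively parallel approximation schemes for b-MATCHING, but a relative guarantee for a matching does not pass to its complement.

Our port graph combines Tutte's gadget with the folklore reweighting that reduces 1-EDGE COVER to MATCHING. Huang and Pettie [15] prove that this reweighting preserves approximation, and remark that it does not extend naturally to larger demands. Hashing so that an unknown solution has few collisions is familiar from color-coding [1] and from vertex sparsification for matchings [2].

Our matching algorithm is a version of Edmonds' primal-dual method [9], with relaxed tightness in the spirit of Duan and Pettie [8]. Search structures of bounded size that take branches from one another are due to Fischer, Mitrović and Uitto [11], and were recast as alternating trees in [21]. In the unweighted case, [11] and [22] drive such searches with $\epsilon^{-O(1)}$ calls to a constant-factor matching algorithm. Charging a small unfinished part of a weighted search to the dual error comes from Chang and Su [5] and Huang and Su [16], the latter being the closest work. Our analysis differs in using a label that adds the size of a tree to the depth of a node.

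The treatment of large weight ranges uses the shifting method of Gupta and Peng [14], and an exchange argument modeled on the matching composition of Bernstein et al. [3]. For streaming and dynamic matching, Chen [6] obtains much smaller powers of $1/\epsilon$ than ours.

### C. Results that we use

*Maximal matching.* A maximal matching in a simple graph can be computed by a Las Vegas algorithm with $O(m+n)$ expected work and $O(\log^2n)$ expected depth [4], [17]. It can also be computed deterministically with $O(m+n)$ work and $\log^{O(1)}n$ depth [13, Theorem 6.2].

*Blossoms.* Fix a matching $M$. A single vertex is a trivial blossom and is its own base. A nontrivial blossom consists of disjoint blossoms $B_0,\dots,B_{2j}$, $j\ge1$, and *cycle edges* $e_0,\dots,e_{2j}$, where $e_i$ joins $B_i$ to $B_{i+1}$ cyclically. Exactly $e_1,e_3,\dots,e_{2j-1}$ belong to $M$, and the base is that of $B_0$. A blossom $B$ contains $(|B|-1)/2$ edges of $M$.

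Suppose that a laminar family of blossoms is contracted. Any augmenting path in the contracted graph lifts to an augmenting path that uses only cycle edges inside the blossoms. After augmentation, every blossom remains a blossom with the same cycle edges, possibly with a new base [8], [9].

*Strong extractors* (needed only in Theorem 6.4; see [24], and also [7]). There is an integer constant $c\ge2$ with the following property. Let $0<\theta\le1/2$, and let $j,\kappa,\tau$ be integers with $1\le j\le\kappa-c\log(1/\theta)$ and $\kappa\le\tau$. Then there is a map
$$\mathrm{Ext}:\{0,1\}^\tau\times\{0,1\}^d\to\{0,1\}^j,\qquad d=O(\log^3(\tau/\theta)),$$
computable in time $(\tau/\theta)^{O(1)}$. If $x$ is uniform on any set of at least $2^\kappa$ strings, the total variation distance of $\mathrm{Ext}(x,\xi)$ from uniform, averaged over the seeds $\xi$, is at most $\theta$.

## III. A NEW $(1+\epsilon)$-APPROXIMATION ALGORITHM

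Let $\alpha$ be the largest power of two not exceeding $\epsilon/12$, and let $\theta=\alpha^2$. The construction has two more parameters: a power of two $k\ge\theta^{-2}$, and an integer $P\ge2k$.

### A. Forced edges

Let $N(v)$ consist of $b(v)$ lightest edges at $v$. Let $\lambda(v)$ be the largest weight in $N(v)$, or zero if $b(v)=0$. An edge $e$ is *forced* if $w(e)<\alpha\lambda(v)$ for one of its endpoints $v$. The set $F$ of forced edges is put in the cover at once. Define
$$r(v)=\max\{0,\ b(v)-|F\cap\delta(v)|\},\qquad Q=\sum_v r(v)\lambda(v).$$

### B. The port graph

A vertex with $r(v)=0$ has no ports. Any other vertex has $g=g(v)$ *groups*, where $g=1$ if $r(v)<2k$, and $g=2^{\lfloor\log r(v)\rfloor}/k$ otherwise. Split $r(v)$ into integers $r_1,\dots,r_g$ that differ by at most one. Then $r_i\le2k$, and $g>1$ implies $g\le r(v)/k$.

Group $i$ has $P$ *ports* and $P-r_i$ *blockers*. Each edge $e\in\delta(v)\setminus F$ is *attached* at $v$ to port $h_2(v,e)$ of group $h_1(v,e)$. The *price* $\mu(p)$ of a port $p$ of $v$ is the minimum of $\lambda(v)$ and the weights of the edges attached to $p$.

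The vertices of the port graph $H$ are the ports and blockers. Its edges are of two kinds, and we call their weights *gains*.

- An edge $e$ attached to ports $p$ and $p'$ at its two endpoints gives an edge $pp'$ of gain $\mu(p)+\mu(p')-w(e)$.
- Each port $p$ is joined to every blocker of its group by an edge of gain $\mu(p)$.

Let $\mu_{\rm tot}$ be the sum of all prices. Since $g(v)\le r(v)$, we have $\mu_{\rm tot}\le PQ$. For a matching $M$ in $H$, let $E(M)$ be the set of edges of $G$ whose two ports are matched to each other. Define
$$\mathrm{cost}(M)=\mu_{\rm tot}-\mathrm{gain}(M)=w(E(M))+\sum_{p\text{ unmatched port}}\mu(p).\tag{1}$$

### C. The hash functions

A random pair $(h_1,h_2)$ is *admissible* if $h_1$ and $h_2$ are independent and the following hold at each $v$ with $r(v)\ge1$. No independence between different vertices is required.

- **(H1)** For any fixed $S\subseteq\delta(v)\setminus F$ of size $r(v)$, let $Z_i$ count the edges of $S$ sent to group $i$. Then $\mathbb E\sum_i|Z_i-r(v)/g|\le2\theta r(v)$.
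- **(H2)** For distinct $e,e'\in\delta(v)\setminus F$, we have $\Pr[h_2(v,e)=h_2(v,e')]\le\theta/k$.

Section VI gives two such pairs.

**Algorithm 1** PORT-COVER$(G,w,b,\epsilon)$

1. Compute $F$ and $r$. Draw an admissible pair and build $H$.
2. Delete the edges of nonpositive gain. Compute a matching $M$ of gain at least $(1-\theta/P)\,\mathrm{mwm}(H)$.
3. Set $C_1=E(M)$. For each vertex $v$ and each unmatched port $p$ of $v$ with $\mu(p)<\lambda(v)$, add to $C_1$ a lightest edge attached to $p$.
4. In parallel, each $v$ chooses $\max\{0,\ r(v)-|C_1\cap\delta(v)|\}$ edges from $N(v)\setminus(F\cup C_1)$. Let $C_2$ be the set of chosen edges.
5. Return $C=F\cup C_1\cup C_2$.

## IV. PARALLEL MATCHING ALGORITHMS

This section implements Step 2. Here $H$ is any simple weighted graph, and $w$ denotes its weights.

### A. FOREST: small integer weights

Suppose that the weights lie in $\{0,\dots,W\}$, where $W\ge1$. Let $\nu\ge1$ be the maximum cardinality of a matching in $H$. Put
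$$L=3(W+1),\qquad K=LW,\qquad\Lambda=KL.$$

We maintain a matching $M$ and a laminar family of blossoms that includes all single vertices. Its maximal members are the *nodes*. A node is *free* if its base is unmatched. Otherwise its base is matched to the base of another node, its *mate*. To *dissolve* a nontrivial node is to remove it from the family.

Each vertex has an integer dual $y(v)$ and a penalty $\pi(v)\ge0$. Each nontrivial blossom has an even dual $z(B)\ge0$. Define
$$\mathrm{slack}(uv)=y(u)+y(v)+\sum_{B\ni u,v}z(B)-w(uv).$$
An edge is *tight* if its slack is at most 1. Negative slacks are allowed.

*1) The forest:* Every free node is the root of a tree, and is *outer* with depth 0. The children of an outer node are *inner*, and are joined to it by tight edges outside $M$. The only child of an inner node is its mate, which is outer. If an outer node has depth $d$, its children and their mates have depth $d+1$. Nodes outside the forest are *unreached*.

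The *size* $s(T)$ of a tree is the number of edges of $M$ in it, including those inside its nodes. The *label* of a node $x$ of depth $d(x)$ in $T$ is
$$\ell(x)=Kd(x)+s(T).$$
Unreached nodes have label $\Lambda$. Mates always have equal labels.

The *branch* of an inner node consists of the node and its descendants. The branch of an unreached node consists of the node and its mate. In either case, $\sigma(x)\ge1$ is the number of edges of $M$ in the branch of $x$, again including those inside nodes. Such a node is *heavy* if $\sigma(x)>K$, and *light* otherwise. A *region* is a tree or a pair of unreached mates.

*2) The operations:* A tight edge from an outer node $a$ to a different node $x$ is *active* in the following three cases, each with its own operation.

- **Augment:** $x$ is outer in another tree. Augment along the path between the two roots through this edge. All nodes of both trees become unreached. Among them, repeatedly dissolve nontrivial nodes with $z=0$.
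- **Contract:** $x$ is outer in the same tree. The edge closes an odd cycle through the lowest common ancestor of $a$ and $x$, which is outer. Make the cycle a blossom with $z=0$. It replaces that ancestor and inherits the children hanging from the cycle.
- **Graft:** $x$ is a light inner or unreached node, and $\ell(a)+3K\le\min\{\ell(x),\Lambda\}$. Move the branch of $x$ so that $x$ is an inner child of $a$ through this edge.

An active edge is not in $M$, because the mate of an outer node is inner and has the same label. In a graft within one tree, $d(x)>d(a)$, so $a$ is outside the moved branch. The operations are therefore well defined. Operations on disjoint regions do not affect one another.

**Algorithm 2** FOREST$(H,w,W)$

1. Set $M=\emptyset$, $y\equiv W$ and $\pi\equiv0$, with only trivial blossoms. Let $\hat\nu$ be the size of a maximal matching in $H$, so that $\nu/2\le\hat\nu\le\nu$.
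2. Perform $W$ *phases*, each as follows.
   - (a) Repeatedly dissolve nontrivial nodes with $z=0$. Start a new forest consisting of the free nodes.
   - (b) Repeat the following *round*. Compute a maximal matching $D$ among the active edges of $H$. If $|D|<\hat\nu/W$, go to (c). Otherwise choose a maximal $D'\subseteq D$ in which no two edges meet the same region, and perform its operations in parallel.
   - (c) Choose $t\in\{3K,6K,\dots,3KW\}$ to minimize the number of inner nodes with label in $[t,t+3K)$. Let *Out* be the set of outer nodes with label below $t$. Let *In* consist of the inner nodes with label below $t+3K$, together with all heavy nodes.
   - (d) Subtract 1 from $y$ on all vertices of nodes in *Out*, and add 1 on all vertices of nodes in *In*. Add 2 to $z$ for the nontrivial nodes in *Out*, and subtract 2 for those in *In*. Add 2 to $\pi$ at the endpoints of the last $D$.
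3. Return $M$.

### B. WINDOW: arbitrary weights

Let $0<\eta\le1/2$ be the desired relative error. Let $q$ be the least integer with $\rho=2^{-q}\le\eta/78$, and put $W=4^q$. *Band* $i\ge0$ consists of the edges with weight in $(\rho^{i+1}w_{\max},\ \rho^iw_{\max}]$.

**Algorithm 3** WINDOW$(H,w,\eta)$

1. Delete the edges of weight at most $\rho w_{\max}/|V(H)|$.
2. Do the following for each residue modulo $2^q$.
   - (a) Omit the bands whose index has that residue. The maximal runs of remaining consecutive bands are the *clusters*.
   - (b) Process each cluster independently. Let $\omega_0$ be its largest weight, and let $\omega_j=2^{-j}\omega_0$. For $j=0,\dots,q2^q-1$, perform this *stage*:
     - Let $R_j$ contain the edges of the cluster of weight at most $\omega_j$ that share no vertex with $Y_0\cup\dots\cup Y_{j-1}$.
     - Let $H_j$ contain the edges of $R_j$ heavier than $\omega_{j+q}$.
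     - Run FOREST on $H_j$ with weights $\lfloor Ww(e)/\omega_j\rfloor$, obtaining $M_j$ (empty if $H_j$ is empty).
     - Let $Y_j$ contain the edges of $M_j$ heavier than $\omega_{j+1}$.
   - (c) Let $Y$ be the union of all sets $Y_j$ over all clusters. Simultaneously remove every edge of $Y$ that shares a vertex with an edge of $Y$ from a heavier cluster.
3. Return the heaviest of the resulting matchings.

## V. APPROXIMATION BOUNDS

We analyze the reduction first, and then the two matching algorithms.

**Lemma 5.1:** $w(F\setminus C^*)\le2\alpha\,\mathrm{OPT}$ and $Q\le2\,\mathrm{OPT}/\alpha$.

*Proof:* Every edge at $v$ lighter than $\alpha\lambda(v)$ belongs to $N(v)$. The cover $C^*$ has at least $|N(v)|$ edges at $v$, so at least $|N(v)\setminus C^*|$ of them lie outside $N(v)$. Each of these weighs at least $\lambda(v)$. Hence the edges forced by $v$ and missing from $C^*$ weigh at most $\alpha\,w(C^*\cap\delta(v))$ in total. Summing over $v$ proves the first bound.

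The set $C^*\setminus F$ has at least $r(v)$ edges at $v$, each of weight at least $\alpha\lambda(v)$. Summing over $v$ gives $\alpha Q\le2\,\mathrm{OPT}$. ∎

**Lemma 5.2:** For every matching $M$ of the port graph, Steps 3–5 of PORT-COVER produce a b-EDGE COVER of weight at most $w(F)+\mathrm{cost}(M)$.

*Proof:* We have $|N(v)\setminus F|\ge r(v)$, and at most $|C_1\cap\delta(v)|$ of these edges lie in $C_1$. Thus Step 4 finds enough edges, and $C$ is a b-EDGE COVER.

Call a port of $v$ *unserved* if it is unmatched and has price $\lambda(v)$. At least $r(v)$ ports of $v$ are not matched to blockers. Each of them is unserved or has an edge of $C_1$ attached to it, and an edge is attached to only one port of $v$. So the number of edges that $v$ chooses in Step 4 is at most the number of its unserved ports. Each chosen edge weighs at most $\lambda(v)$.

In (1), the unserved ports therefore pay for $C_2$, and the remaining terms pay for $C_1$. ∎

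**Lemma 5.3:** For an admissible pair, $\mathbb E\min_M\mathrm{cost}(M)\le w(C^*\setminus F)+4\theta Q$.

*Proof:* Before hashing, fix at each $v$ a set $S_v$ of $r(v)$ edges of $(C^*\setminus F)\cap\delta(v)$. A port of $v$ is *hit* if an edge of $S_v$ is attached to it.

In group $i$, declare $r_i$ ports *open*, including as many hit ports as possible. Match the other ports to the blockers. Each open hit port of $v$ picks one edge of $S_v$ attached to it. When an edge is picked at both endpoints, match its two ports.

An edge $e$ picked twice contributes $w(e)$ to (1). If it is picked only by $p$, then $p$ contributes $\mu(p)\le w(e)$. Hence this matching has cost at most
$$w(C^*\setminus F)+\sum_v\lambda(v)u(v),$$
where $u(v)$ counts the open ports of $v$ that are not hit.

Fix $v$ and condition on $h_1$. In group $i$, choose $\min\{Z_i,r_i\}$ edges of $S_v$ without reference to $h_2$. The number of ports they hit is at least their number minus the number of colliding pairs. By (H2) and $r_i\le2k$, the expected number of such pairs is at most $\binom{r_i}{2}\theta/k\le\theta r_i$. Therefore
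$$\mathbb E\,u(v)\le\theta r(v)+\mathbb E\sum_i\Big|Z_i-\frac{r(v)}g\Big|+\sum_i\Big|r_i-\frac{r(v)}g\Big|.$$
The last sum is zero if $g=1$, and is at most $g\le\theta r(v)$ otherwise. By (H1), $\mathbb E\,u(v)\le4\theta r(v)$. ∎

**Theorem 5.4:** With an admissible pair, PORT-COVER always returns a b-EDGE COVER $C$, and $\mathbb E\,w(C)\le(1+\epsilon)\mathrm{OPT}$.

*Proof:* Costs are nonnegative by (1), so $\mathrm{mwm}(H)\le\mu_{\rm tot}\le PQ$. Deleting edges of nonpositive gain does not change $\mathrm{mwm}(H)$. The matching in Step 2 thus has cost within $\theta Q$ of the minimum. Lemmas 5.1–5.3 give
$$\mathbb E\,w(C)\le w(F)+w(C^*\setminus F)+5\theta Q\le(1+2\alpha+10\alpha)\mathrm{OPT}\le(1+\epsilon)\mathrm{OPT}.\qquad∎$$

We turn to FOREST.

**Lemma 5.5:** The following hold throughout Step 2(b).

1. Every tree and every node contains at most $\Lambda$ edges of $M$.
2. Every heavy inner node has depth less than $L$.
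3. Every nontrivial node that is not outer has $z\ge2$.

Moreover, $y$ and $z$ remain nonnegative.

*Proof:* A tree grows only by a graft, after which its size is at most $\ell(a)+K\le\Lambda$. Blossoms are created only inside trees, and each tree begins a phase as one node. This proves the first claim by induction.

A phase begins with no inner nodes, and an augmentation creates none. A contraction increases no depth and preserves the vertex set of the branch of every surviving inner node. After a graft, all inner nodes in the moved branch are light. The other inner nodes keep their depths, and only ancestors of $a$ can have larger branches than before. These have depth at most $d(a)\le\ell(a)/K<L$. This proves the second claim.

The third claim holds after Step 2(a), since $z$ is even. New blossoms are outer, and grafts keep outer nodes outer. An augmentation dissolves the nodes that would violate the claim.

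The nodes in *In* are not outer, so Step 2(d) keeps $z$ nonnegative. Each $y(v)$ starts at $W$ and falls by at most 1 in each of the $W$ phases. ∎

**Lemma 5.6:** At all times, $\mathrm{slack}(uv)+\pi(u)+\pi(v)\ge0$ for every edge $uv$.

*Proof:* The inequality holds initially. Creating or dissolving a blossom with $z=0$ changes no slack, so only Step 2(d) matters. That step does not change the slack of an edge inside a node.

For an edge between two nodes, the slack falls by at most 2. It falls only if one node $a$ is in *Out* and the other node $x$ is not in *In*. If the edge was not tight, its slack remains nonnegative.

If it was tight, we claim that it was active. This is clear when $x$ is outer. Otherwise $x$ is light, because it is not in *In*. Also $t+3K\le\Lambda$, and so $\ell(x)\ge t+3K$ whether $x$ is inner or unreached. Since $\ell(a)<t$, the condition for a graft holds.

The last $D$ is maximal among the active edges. Hence the penalty at $u$ or at $v$ rises by 2. ∎

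**Theorem 5.7:** FOREST returns a matching of weight at least $\mathrm{mwm}(H)-9\nu$.

*Proof:* Termination is proved in Lemma 6.1. Sum Lemma 5.6 over a maximum weight matching. Since all duals and penalties are nonnegative, and each blossom $B$ contains exactly $(|B|-1)/2$ edges of $M$,
$$
\begin{aligned}
\mathrm{mwm}(H)&\le\sum_v\big(y(v)+\pi(v)\big)+\sum_Bz(B)\frac{|B|-1}2\\
&=w(M)+\sum_v\pi(v)+\sum_{v\text{ unmatched}}y(v)+\sum_{e\in M}\mathrm{slack}(e).
\end{aligned}\tag{2}
$$
We bound the three sums in the last line.

*Penalties.* The last $D$ of a phase has fewer than $2\nu/W$ endpoints. Hence $\sum_v\pi(v)\le4\nu$.

*Unmatched vertices.* A vertex that ends unmatched lies in a root in every phase. Its final dual equals the number of phases in which that root was not in *Out*. Such a root has a tree of size at least $t\ge3K$, so a phase has at most $\nu/(3K)\le\nu/W$ of them. The second sum is at most $\nu$.

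*Slacks.* Let $U$ consist of $M$ and the cycle edges of all current blossoms, and put
$$\Psi=\sum_{e\in U}\max\{0,\ \mathrm{slack}(e)-1\}.$$
An edge enters $U$ only as an active edge or as an unmatched edge of a tree, and such edges are tight. Thus $\Psi$ starts at zero and can grow only in Step 2(d).

In that step, cycle edges keep their slack because they lie inside nodes. The remaining edges of $U$ join mates. So $\Psi$ grows by at most the number of nodes in *In* whose mate is not in *Out*. An inner node with label below $t$ has its mate in *Out*. This leaves three kinds of nodes.

- Inner nodes with label in $[t,t+3K)$. There are at most $\nu$ inner nodes in all, so the choice of $t$ leaves at most $\nu/W$ of this kind.
- Heavy inner nodes. Those of equal depth have disjoint branches. By Lemma 5.5, there are at most $L\nu/K=\nu/W$.
- Heavy unreached nodes. There are at most $2\nu/K\le\nu/W$.

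After $W$ phases, $\Psi\le3\nu$. The third sum is at most $|M|+\Psi\le4\nu$. Substituting the three bounds in (2) proves the theorem. ∎

**Theorem 5.8:** WINDOW returns a matching of weight at least $(1-\eta)\,\mathrm{mwm}(H)$.

*Proof:* First consider one cluster $\Gamma$. Let $\nu_i$ be the maximum cardinality of a matching among its edges heavier than $\omega_i$. A greedy matching of $\Gamma$, built from the heaviest edge down, contains a maximal matching of these edges. It therefore has at least $\nu_i/2$ of them. For each edge $e$, the values $\omega_i<w(e)$ sum to at most $2w(e)$. Hence
$$\sum_{i\ge0}\omega_i\nu_i\le4\,\mathrm{mwm}(\Gamma).\tag{3}$$

Rounding in stage $j$ loses less than $\omega_j/W=\rho\,\omega_{j+q}$ per edge. With Theorem 5.7, this gives
$$\mathrm{mwm}(H_j)-w(M_j)\le10\rho\,\omega_{j+q}\nu_{j+q}.\tag{4}$$

Let $M^*$ be a maximum weight matching of $R_j$, and let $A=M^*\cap H_j$. The components of $A\cup M_j$ are paths and cycles. Let $Z$ be the union of those that contain an edge heavier than $\omega_{j+1}$. There are at most $2\nu_{j+1}$ such components. Since $(M_j\setminus Z)\cup(A\cap Z)$ is a matching of $H_j$, the difference $w(A\cap Z)-w(M_j\cap Z)$ is at most the right side of (4).

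An edge of $M^*\setminus A$ can meet $Z$ only at a vertex not covered by $A$, which is the end of a path. So at most $4\nu_{j+1}$ such edges meet $Z$, and each weighs at most $\omega_{j+q}=2\rho\,\omega_{j+1}$.

Remove these edges from $M^*$, and replace $A\cap Z$ by $M_j\cap Z$. The result is a matching of $R_j$. Its edges heavier than $\omega_{j+1}$ are exactly $Y_j$, and its other edges lie in $R_{j+1}$. Therefore
$$\mathrm{mwm}(R_j)\le w(Y_j)+\mathrm{mwm}(R_{j+1})+10\rho\,\omega_{j+q}\nu_{j+q}+8\rho\,\omega_{j+1}\nu_{j+1}.$$
We have $R_0=\Gamma$, and $R_{q2^q}$ is empty because a cluster has fewer than $2^q$ bands. Summing over $j$ and using (3), the matching $\bigcup_jY_j$ has weight at least $(1-72\rho)\,\mathrm{mwm}(\Gamma)$.

It remains to combine the clusters. Step 1 loses at most a fraction $\rho$ of the optimum. For some residue, omitting bands loses at most a further fraction $\rho$.

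An edge $e\in Y$ meets at most two edges of $Y$ in the $i$-th cluster below its own. Omitted bands separate the clusters, so each of these weighs at most $\rho^iw(e)$. Step 2(c) thus removes weight at most $\frac{2\rho}{1-\rho}w(Y)\le4\rho\,w(Y)$, and it leaves a matching. The total relative loss is at most $78\rho\le\eta$. ∎

## VI. PARALLEL DEPTH AND WORK

The main point is that the number of rounds of FOREST does not depend on the size of the graph.

**Lemma 6.1:** FOREST performs $O(W^8)$ rounds.

*Proof:* An edge $f\in M$ in a tree lies inside a node or joins two mates, so it has a well-defined depth $d(f)$. Let $M_{\rm in}$ be the set of these edges, and define
$$\Phi=\frac12\sum_Ts(T)^2+K\sum_{f\in M_{\rm in}}d(f)+\Lambda\,|M\setminus M_{\rm in}|.$$
Then $\Phi\ge0$. By Lemma 5.5, $\Phi\le\Lambda\nu$ at the start of each phase.

Consider a graft of $x$ below $a$, and write $\sigma=\sigma(x)$. Direct expansion shows that $\Phi$ changes by
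$$\sigma\big(\ell(a)-\ell(x)+K+\zeta\big).$$
Here $\zeta=0$ if $x$ was in the tree of $a$, $\zeta=\sigma$ if it was in another tree, and $\zeta=\sigma/2$ if it was unreached. Since $1\le\sigma\le K$ and $\ell(a)-\ell(x)\le-3K$, the potential falls by at least $K$.

A contraction preserves tree sizes and increases no depth. It lowers the depth of at least one matched edge on the cycle, so it also reduces $\Phi$ by at least $K$.

An augmentation leaves at most $2\Lambda+1$ additional matched edges outside the forest, so it raises $\Phi$ by at most $3\Lambda^2$. There are at most $\nu$ augmentations in the whole run. The total number of operations is therefore at most
$$\nu+\frac{W\Lambda\nu+3\Lambda^2\nu}{K}=O(W^4\nu).$$

A region met by an active edge is a tree or a light unreached pair. It has at most $2\Lambda+1$ vertices, and so meets at most that many edges of $D$. By maximality, $|D'|\ge|D|/(4\Lambda+2)$. Every round except the last of its phase has $|D|\ge\nu/(2W)$, and thus performs $\Omega(\nu/W^4)$ operations. The lemma follows. ∎

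**Theorem 6.2:** In a simple weighted graph with $n$ vertices, $m$ edges and no isolated vertices, a matching of at least $1-\eta$ times the maximum weight can be computed by a Las Vegas algorithm with expected work $m\,\eta^{-O(1)}$ and expected depth $\eta^{-O(1)}\log^2n$. It can also be computed deterministically with work $m\,\eta^{-O(1)}$ and depth $(\log n/\eta)^{O(1)}$.

*Proof:* We implement WINDOW, whose guarantee holds for any choice of the maximal matchings.

By Lemma 5.5, every region has $O(\Lambda)$ vertices and hence $O(\Lambda)$ blossoms. In $W^{O(1)}$ time, one processor can perform an operation on one or two regions, recompute their depths, sizes and labels, and store these at the vertices. An edge between different nodes has slack $y(u)+y(v)-w(uv)$, so we can then test in constant time whether it is active. Prefix sums extract the active subgraph.

To find $D'$, each region that contains both ends of some edge of $D$ picks one such edge. The remaining regions form a multigraph of degree $O(\Lambda)$ under the edges of $D$ between them. Each region locally discards all but the lowest numbered edge to each neighboring region. A maximal matching of the resulting simple graph completes $D'$.

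A round thus needs two maximal matchings, together with $W^{O(1)}$ work per edge and $W^{O(1)}\log n$ depth. The other steps of a phase need only local computation and $O(W)$ prefix sums.

After Step 1 of WINDOW there are $O(\log(n/\eta))$ bands. For each residue, stably sort the adjacency entries by cluster, and give each cluster its own copies of the vertices it meets. All these graphs together have size $O(2^qm)$. Run them in lockstep, using segmented prefix sums, and compute each maximal matching on their disjoint union. Extracting $H_j$ and performing Step 2(c) also need only scans of adjacency arrays.

By Lemma 6.1, there are $O(q2^qW^8)=\eta^{-O(1)}$ successive steps. The bounds for maximal matching in Section II-C complete the proof. ∎

We can now prove the main result.

**Theorem 6.3:** Let $G$ be a simple graph with nonnegative weights, given as in Section II-A. Let $b$ be feasible and $0<\epsilon\le1/2$. There is a randomized algorithm that always returns a b-EDGE COVER $C$, with $\mathbb E\,w(C)\le(1+\epsilon)\mathrm{OPT}$. Its expected work is $m\,\epsilon^{-O(1)}$ and its expected depth is $\epsilon^{-O(1)}\log^2n$.

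*Proof:* Take $k=\theta^{-2}$ and $P=\theta^{-3}$. At each $v$ with $r(v)\ge1$, write $\delta(v)\setminus F$ in rows of length $g$, padding the last row with blanks. Rotate each row by an independent uniform cyclic shift, and let $h_1(v,e)$ be the resulting column of $e$. Choose all values $h_2(v,e)$ independently and uniformly from the $P$ ports. Then (H2) holds, since $1/P=\theta/k$.

Condition (H1) is trivial for $g=1$. For $g>1$, each $Z_i$ is a sum of independent indicators, one per row, with total mean $r(v)/g$. Its variance is at most its mean. Therefore
$$\mathbb E\sum_i|Z_i-r(v)/g|\le\sqrt{g\,r(v)}\le r(v)/\sqrt k=\theta r(v).$$
The pair is admissible, and Theorem 5.4 bounds the weight.

Selection gives $N(v)$ and $\lambda(v)$. The edges of a group can be read from its column, and counting sort with $P$ keys distributes them to the ports. Cross pointers are passed through the original edges. Since $\sum_vr(v)\le2m$, the port graph has size $O(mP^2)$.

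Step 2 of PORT-COVER is Theorem 6.2 with $\eta=\theta/P=\theta^4$, after isolated vertices are removed. Steps 3–5 use minima and prefix sums over adjacency arrays. All these steps are within the stated bounds. ∎

Since $w(C)-\mathrm{OPT}\ge0$, Markov's inequality shows that a run with accuracy $\epsilon/2$ has ratio at most $1+\epsilon$ with probability at least $1/2$. The lightest of $j$ independent runs has this ratio with probability at least $1-2^{-j}$, at $j$ times the work.

**Theorem 6.4:** Under the assumptions of Theorem 6.3, a b-EDGE COVER of weight at most $(1+\epsilon)\mathrm{OPT}$ can be computed deterministically with depth $(\log n/\epsilon)^{O(1)}$ and work
$$m\cdot2^{O\left(\log^3((\log n)/\epsilon)\right)}.$$
For fixed $\epsilon$, the work is $m^{1+o(1)}$. If $\beta\le(\log n/\epsilon)^{O(1)}$, work $m(\log n/\epsilon)^{O(1)}$ suffices.

*Proof:* We construct an admissible pair on a small sample space. Let $\tau=\lceil\log n\rceil$, and name each edge at $v$ by its $\tau$-bit position in the adjacency array. Take $k=\theta^{-c}$, with $c$ from Section II-C. Let $P$ be a prime between $k\tau/\theta$ and $2k\tau/\theta$.

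At a vertex with $g>1$, put $\kappa=\lfloor\log r(v)\rfloor$, so that $\log g=\kappa-c\log(1/\theta)$. Let $h_1(v,e)=\mathrm{Ext}(e,\xi)$, using the extractor with output length $\log g$. One uniform seed $\xi$ of the largest required length $d$ serves all vertices. For a uniform element of $S$, the distance of the output from uniform is
$$\frac1{2r(v)}\sum_i|Z_i-r(v)/g|.$$
Its average over $\xi$ is at most $\theta$, which is (H1).

Read the bits of $e$ as the coefficients of a polynomial of degree less than $\tau$ over $\mathbb F_P$. Let $h_2(v,e)$ be its value at a uniform point that is common to all vertices and independent of $\xi$. Distinct polynomials agree at fewer than $\tau$ points, and $\tau/P\le\theta/k$. This proves (H2).

There are $2^dP$ sample points, where $d=O(\log^3(\tau/\epsilon))$. Run PORT-COVER for all of them in parallel, with the deterministic algorithm of Theorem 6.2. Both $P$ and $P/\theta$ are $(\tau/\epsilon)^{O(1)}$. Using comparison sorting to build the port graph, each run therefore takes work $m(\tau/\epsilon)^{O(1)}$ and depth $(\tau/\epsilon)^{O(1)}$. By Theorem 5.4, the lightest output weighs at most $(1+\epsilon)\mathrm{OPT}$.

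For the last assertion, take instead the least power of two $k\ge\max\{\beta,\theta^{-2}\}$. No vertex then has more than one group, so no extractor is needed. Only $P=(\tau/\epsilon)^{O(1)}$ sample points remain. ∎

## VII. CONCLUSIONS

For every fixed $\epsilon$, a b-EDGE COVER of expected weight at most $1+\epsilon$ times the minimum can be computed with linear expected work and $O(\log^2n)$ expected depth. This holds for all feasible demands and for worst-case weights. Randomness can be removed at the cost of a factor $n^{o(1)}$ in the work, while the depth stays polylogarithmic.

The exponents of $1/\epsilon$ in our analysis exceed one hundred, so these results do not suggest that PORT-COVER would outrun MCE in practice. We leave open how far the exponents can be reduced, and whether linear work can be achieved deterministically for all $b$.
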